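# A Short Proof of the Achlioptas–McSherry Bound for Low Rank Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Achlioptas and McSherry showed that randomly sampling or quantizing the entries of a matrix does little harm to its low rank approximations. The difficulty of their theorem lies in a bound on the norm of a random matrix, which they derive from the work of Füredi and Komlós. We give a short proof of the whole theorem, this bound included, with no loss in the constants, the probability of success or the range of parameters. The proof counts closed walks and rests on one observation: a walk that leaves a vertex for the last time has only one edge to leave by. Beyond this we need only the multinomial theorem, Markov's inequality and elementary linear algebra.

## 1 Introduction

A large data matrix can lose most of its entries, or most of the digits in each entry, and still retain its dominant linear structure. If the loss is random and unbiased, it amounts to adding a matrix of independent, zero-mean noise, and such a matrix has small norm. Achlioptas and McSherry [1] made this the basis of a method for accelerating low rank approximation.

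But why does the noise have small norm? For sparse sampling, the usual answers involve a delicate enumeration of walks or a comparison with Gaussian matrices. Our aim is an answer that can be given in full in about a page.

### 1.1 Low Rank Approximations

We write $|B|=\max_{|x|=1}|Bx|$ for the L2 norm of a real matrix $B$, and $B_k$ for its singular value decomposition truncated to the $k$ largest singular values. Throughout, $A$ is an $m\times n$ matrix, logarithms are natural, and

$$N=m+n,\qquad b=\max_{i,j}|A(i,j)|,\qquad \psi_A=\min_{Q\in\{-b,+b\}^{m\times n}}|Q|\ .$$

The method of [1] replaces $A$ by a simpler random matrix $\widehat A$ and computes $\widehat A_k$ in place of $A_k$. The additional error is measured in units of $\psi_A$.

### 1.2 Our Results

We reprove the main theorem of [1], which applies to any $\widehat A$ with independent, unbiased and suitably bounded entries. It appears as Theorem 5 below. Our Theorems 1, 2, 4 and 5 are numbered like their counterparts in [1].

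The contribution is a direct proof of the following inequality. If an $m\times n$ matrix $E$ has independent, zero-mean entries of variance at most $\sigma^2$ and magnitude at most $K$, then for every even $\ell\ge2$,

$$\mathbf E\big[|E|^\ell\big]\ \le\ N\big(2\sigma\sqrt N+K\ell\big)^\ell\ . \tag{1}$$

The two applications in [1] are sampling and quantization. As their conclusions are strict inequalities, we must exclude $A=0$.

**Theorem 1** *Let $A\ne0$ and $1\le s\le N/(420\log N)^2$. Independently for all $i,j$, let $\widehat A(i,j)$ be $sA(i,j)$ with probability $1/s$ and $0$ otherwise. With probability at least $1-1/N$,*

$$|A-\widehat A_k|<|A-A_k|+7\psi_A\sqrt s\ .$$

For every $N\ge 2$, this range of $s$ contains the range $1\le s\le N/(11\log N)^6$ of [1].

**Theorem 2** *Let $A\neq0$. Independently for all $i,j$, let $\widehat A(i,j)\in\{-b,+b\}$ have mean $A(i,j)$. With probability at least $1-1/N$,*

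$$|A-\widehat A_k|<|A-A_k|+7\psi_A\ .$$

### 1.3 Related Work

The proof in [1] invokes a reparameterized and generalized form of the theorem of Füredi and Komlós [7], whose argument was later sharpened by Vu [13]. They encode a closed walk by marking the steps that discover a vertex and the steps that traverse a discovery edge for the second time. A step of the latter kind may have several possible destinations, and the hard part is to control the information needed to resolve these ambiguities. Alon and Nussboim [2] give an account of this encoding.

The closest argument to ours is that of Hsieh, Kothari, Potechin and Xu [8]; see also Kothari and Xu [9]. From this line of work we take two ideas: recording whether an edge is being used for the last time, and sharing the cost of a vertex between its first and last appearances. In [8], returns along old edges can still be ambiguous, and a separate charging argument pays for them. We instead single out the last exit from each *vertex*. These steps are never ambiguous, and there are exactly as many of them as there are discoveries, so nothing is left to charge. We have not seen this count elsewhere. Last exits themselves are classical in the enumeration of Euler tours [12], and a related uniqueness argument appears in the work of Schmidhuber and Hastings [10] on the hypergraph Moore bound.

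A second approach passes through Gaussian matrices. Bandeira and van Handel [4] compare trace moments with those of a smaller Gaussian matrix, which they bound by Gaussian comparison and concentration inequalities. Symmetrization then extends the result to general bounded entries. Recently, Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3] gave a short operator-theoretic treatment of the Gaussian case. For other distributions they refer to universality theorems such as Tropp's [11]. These methods use more machinery than ours and also prove more. In particular, the bounds of [4] remain of order $\sigma\sqrt N$ for $K$ up to order $\sigma\sqrt{N/\log N}$, so we claim no novelty for widening the range of [1].

Finally, the matrix Bernstein inequality gives a quick analysis of sampling, as in Drineas and Zouzias [6]. It loses a factor of $\sqrt{\log N}$ in the error and so does not yield Theorem 5.

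**Paper Outline.** Section 2 counts walks and bounds the norm of a random matrix. Section 3 deduces the main theorem and its applications. Here, as in [1], the main theorem gives Theorem 2 only for large $N$. The appendix, which the main theorem does not use, removes that restriction.

## 2 Closed Walks and Randomness

Consider closed walks $v_0,v_1,\dots,v_\ell=v_0$ in the complete graph on $N$ vertices, with undirected edges and no loops. Call such a walk *repetitive* if it uses no edge exactly once. Only these walks will contribute to the expected trace.

We would like to describe many steps of a repetitive walk for free. Knowing that a step reuses an edge is not enough: after $1,2,3,4,2$ there are three used edges at the current vertex. But all three must be used again, so the walk is not yet finished with vertex $2$. By the time it leaves that vertex for good, the choice has disappeared.

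**Lemma 3** *If a repetitive walk of length $\ell$ visits exactly $r+1$ vertices, then $2r\le\ell$. The number of such walks is at most*

$$\binom{\ell}{r,\ r,\ \ell-2r}\,N^{r+1}\,\ell^{\,\ell-2r}\ .$$

**Proof:** For each of the $r$ visited vertices $v\neq v_0$, call the first step into $v$ its *first entrance* and the last step out of $v$ its *last exit*. These are the first and the last steps that touch $v$. No step is both a first entrance and a last exit, since its edge would then be used exactly once. So there are $r$ first entrances, $r$ last exits, and $\ell-2r\ge0$ other steps, which we call *ordinary*.

We record $v_0$, the type of every step, and the following data.

- For a first entrance: its destination. There are at most $N$ choices.
- For an ordinary step: which of the at most $r$ other vertices already visited is its destination, and one bit saying whether its edge will be used again. There are at most $2r\le\ell$ choices.
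- For a last exit: nothing.

The number of possible records is at most the stated bound, so it suffices to show that the record determines the walk.

Between steps, call an edge *open* if it has been used and will be used again. We reconstruct the walk one step at a time, together with the set of open edges. Initially that set is empty, and a step can change only the status of its own edge.

At a first entrance we read the destination. The edge is new and must be used again, so it becomes open. At an ordinary step we read both the destination and the new status of the edge.

At the last exit from the current vertex $v$, the edge taken is never used afterwards. It must therefore have been used before, so it is open as the step begins. No other edge at $v$ is open, because no other edge at $v$ will be used again. Hence the step follows the unique open edge at $v$, which then ceases to be open. $\square$

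### 2.1 The Norms of Random Matrices

**Theorem 4** *Let $E$ be an $m\times n$ matrix of independent, zero-mean entries, each of variance at most $\sigma^2$ and magnitude at most $K$. Then (1) holds for every even $\ell\ge2$. Moreover, let $\alpha>1/2$ and $t=7\alpha\log N$. If $K\le\sigma\sqrt N/\min\{t^3,40t\}$, then*

$$\Pr\big[\,|E|>(7/3)\,\sigma\sqrt N\,\big]<N^{1/2-\alpha}\ .$$

**Proof:** The symmetric $N\times N$ matrix

$$F=\begin{bmatrix}0&E\\E^T&0\end{bmatrix}$$

has zero diagonal and the same norm as $E$. For even $\ell$, summing over closed walks,

$$|E|^\ell\le\operatorname{tr}F^\ell=\sum F(v_0,v_1)F(v_1,v_2)\cdots F(v_{\ell-1},v_\ell)\ .$$

If a walk uses some edge exactly once, its term has mean zero by independence. A repetitive walk on $r+1$ vertices uses at least $r$ distinct edges, each at least twice. Keep two factors for each of $r$ such edges, and bound the magnitude of every remaining factor by $K$. This shows that the term has mean at most $\sigma^{2r}K^{\ell-2r}$. By Lemma 3 and the multinomial theorem,

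$$\mathbf E\big[|E|^\ell\big]\le N\sum_{r\le\ell/2}\binom{\ell}{r,\ r,\ \ell-2r}(\sigma\sqrt N)^{r}(\sigma\sqrt N)^{r}(K\ell)^{\ell-2r}\le N\big(2\sigma\sqrt N+K\ell\big)^\ell ,$$

which is (1).

For the tail bound we may assume $\sigma>0$. Note that $t>2$, since $N\ge2$.

If $t^2\ge40$, then $K\le\sigma\sqrt N/(40t)$. Choose an even $\ell\in[3t,4t]$, so that $K\ell\le\sigma\sqrt N/10$. By (1) and Markov's inequality, the probability in question is at most

$$N\left(\frac{2.1}{7/3}\right)^{\ell}=N(0.9)^\ell\le Ne^{-0.3t}=N^{1-2.1\alpha}<N^{1/2-\alpha}\ .$$

If $t^2<40$, then $\log N<2$, so $N\le7$. In this case we always have $|E|\le NK\le 7\sigma\sqrt N/t^3<\sigma\sqrt N$. $\square$

## 3 Computing Low Rank Approximations

It remains to pass from the norm of the noise to the error of the approximation. This is the easy part, and we essentially follow [1].

### 3.1 L2 Bounds

**Theorem 5** *Let $\alpha>0$, $\sigma\ge0$ and $t=7\alpha\log N$. Suppose that $\widehat A$ has independent entries and that, for all $i,j$,*

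$$\mathbf E[\widehat A(i,j)]=A(i,j),\qquad \mathrm{Var}(\widehat A(i,j))\le(\sigma b)^2,\qquad |\widehat A(i,j)-A(i,j)|\le\frac{\sigma b\sqrt N}{\min\{t^3,40t\}}\ .$$

*Then with probability at least $1-N^{1/2-\alpha}$, for all $k$,*

$$|A-\widehat A_k|\le|A-A_k|+6.6\,\sigma\,\psi_A\ .$$

The statement in [1] has $t^3$ in place of the minimum and $7$ in place of $6.6$, so it follows from this one.

**Proof:** We may assume $\alpha>1/2$, as the claim is otherwise vacuous.

First recall why $|B-B_k|\le|B-D|$ for any $m\times n$ matrices $B$ and $D$ with $\operatorname{rank}D\le k$. If $k\ge\min\{m,n\}$, the left side is zero. Otherwise, the span of the top $k+1$ right singular vectors of $B$ contains a unit vector $x$ with $Dx=0$. Then $|B-D|\ge|Bx|$, which is at least the $(k+1)$-st singular value of $B$, namely $|B-B_k|$.

Let $E=\widehat A-A$. Taking $B=\widehat A$ and $D=A_k$, we get

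$$|A-\widehat A_k|\le|E|+|\widehat A-\widehat A_k|\le|E|+|\widehat A-A_k|\le|A-A_k|+2|E|\ . \tag{2}$$

The norm of a matrix is at least the length of any of its rows or columns, so

$$\psi_A\ge b\sqrt{\max\{m,n\}}\ge b\sqrt{N/2}\ . \tag{3}$$

Now apply Theorem 4 with $\sigma b$ in place of $\sigma$. With the required probability,

$$2|E|\le\frac{14}{3}\,\sigma b\sqrt N\le\frac{14\sqrt2}{3}\,\sigma\psi_A\le6.6\,\sigma\psi_A\ ,$$

and (2) completes the proof. $\square$

For the applications take $\alpha=3/2$, so that $40t=420\log N$ and the probability of failure is at most $1/N$. Since $A\neq0$, we have $6.6\,\psi_A<7\psi_A$.

Under sampling, each entry has variance at most $sb^2$ and deviates from its mean by at most $sb$. Thus Theorem 5 applies with $\sigma=\sqrt s$ whenever $\sqrt s\le\sqrt N/(420\log N)$. This proves Theorem 1.

Under quantization, the variance is at most $b^2$ and the deviation at most $2b$. Taking $\sigma=1$ proves Theorem 2 when $\sqrt N\ge840\log N$. The appendix covers every $N$.

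## 4 Conclusions and Future Directions

Once the steps of a walk are classified by first entrances and last exits, the estimate behind the theorem of Achlioptas and McSherry becomes a trinomial expansion. The three types of step contribute $\sigma\sqrt N$, $\sigma\sqrt N$ and $K\ell$, and the entries need not be symmetric or identically distributed.

Our description of the ordinary steps is wasteful. It would be interesting to find an equally short encoding that replaces $K\ell$ in (1) by $O(K\sqrt\ell)$, which would match the range reached in [4].

## 5 Appendix

For quantization, the standard net argument gives the constant $7$ in every dimension. We use Hoeffding's inequality [5]: if $S$ is a sum of independent, zero-mean variables lying in intervals of lengths $c_i$, then $\Pr[S\ge u]\le\exp(-2u^2/\sum_i c_i^2)$ for $u>0$.

**Proof of Theorem 2 for all $N$:** Scale so that $b=1$, and let $E=\widehat A-A$. Each entry of $E$ lies in an interval of length $2$. Hence $\Pr[x^TEy\ge u]\le e^{-u^2/2}$ for fixed unit vectors $x,y$.

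Let $X$ and $Y$ be maximal $1/3$-separated subsets of the unit spheres of $\mathbb R^m$ and $\mathbb R^n$. The balls of radius $1/6$ about the points of either set have disjoint interiors and lie in a ball of radius $7/6$. So $X$ and $Y$ have at most $7^m$ and $7^n$ points. By maximality, every unit vector is within $1/3$ of a point of the corresponding set, and so has inner product at least $17/18$ with it.

Approximating the top right singular vector of $E$ gives $y\in Y$ with $|Ey|\ge(17/18)|E|$. Approximating the direction of $Ey$ then gives $x\in X$ with $x^TEy\ge(17/18)^2|E|$. Thus $|E|\ge3.5\sqrt{N/2}$ forces $x^TEy\ge2.2\sqrt N$ for some pair in $X\times Y$. This has probability at most

$$7^Ne^{-2.42N}\le e^{-0.47N}\le1/N\ ,$$

where we used $\log N\le N/e$. Outside this event, (3) gives $2|E|<7\psi_A$, and (2) completes the proof. $\square$
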